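\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\bbR}{\mathbb R}
\newcommand{\sE}{\mathsf E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\qadj}{q_{\mathrm{adj}}}
\newcommand{\Plazy}{P^*_{\mathrm{lazy}}}

\title{A Short Proof of Polynomial Mixing of Simulated Tempering\\ for Mixture Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhou's theorem that simulated tempering, with either random-walk Metropolis (RWM) or the Metropolis-adjusted Langevin algorithm (MALA), mixes in polynomial time on a mixture of translates of a strongly log-concave density. The $s$-conductance is bounded directly, by assigning each component to the side of a cut that holds most of its mass. MALA is reduced to RWM by one pointwise inequality between Gaussian densities. The proof uses no auxiliary chain, decomposition theorem or canonical paths. It also gives a smaller mixing time bound, under weaker conditions on the temperature ladder and the MALA step size.
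\end{abstract}

\section{Introduction}

Local Markov chains are slow to cross between well-separated modes. Simulated tempering~\cite{MP} addresses this by letting the chain move among flattened versions of the target, indexed by inverse temperatures $0<\beta_1\le\dots\le\beta_T=1$. A standard test case is the density on $\bbR^d$
\begin{equation}\label{eq:target}
 \pi^*(x)\propto\sum_{j=1}^K w_j e^{-f(x-\mu_j)},
\end{equation}
where $f$ is $L$-smooth and $m$-strongly convex, and the weights $w_j>0$ sum to one. Write $D=\max_j\|\mu_j\|$, $\wmin=\min_j w_j$ and $\kappa=L/m$.

\subsection{Main Results}

Zhou~\cite[Theorem 4.1]{Zhou} proved that, from a warm start, simulated tempering with RWM or MALA updates reaches total variation (TV) distance $\epsilon$ in a number of steps polynomial in $d$, $D$ and $\log\epsilon^{-1}$. We recover that result in full as Corollary~\ref{cor:zhou}. It follows from Theorem~\ref{th:main}, which is stronger in three respects. First, the mixing time bound is smaller by a factor $T^2\wmin^{-2}$. Second, the ratio $\beta_{i+1}/\beta_i$ may be as large as $1+1/\sqrt d$, instead of $1+1/(\kappa\sqrt d)$. Third, the admissible MALA step size no longer depends on $D$.

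Earlier guarantees for such targets rest on Markov chain decomposition. Woodard, Schmidler and Huber~\cite{WSH} partition the state space, while Ge, Lee and Risteski~\cite{GLR} and Garg, Balasubramanian and Zhou~\cite{GBZ} decompose the Dirichlet form along the mixture. More recently, Qin~\cite{Qin} extended mixture decomposition to weak Poincar\'e inequalities and applied it to samplers without tempering, and Rudzis~\cite{Rudzis} bounded the spectral gap of parallel tempering through the partition function. We know of no proof of Zhou's theorem other than the original.

\subsection{Proof Overview}

The proof in~\cite{Zhou} passes through two auxiliary chains, adapts the decomposition theorem of Jerrum et al.~\cite{JSTV} to $s$-conductance, and treats the projected chain by canonical paths. It then estimates the acceptance rate of a MALA-type chain whose drift does not match its target. Two observations replace these steps.

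The first concerns a cut $(A,A^c)$ of the state space. Give each tempered component the side of the cut that holds most of its mass. If all components get the same side, then the mass of the other side is at most a weighted sum of minority masses, and local moves control each of these. Otherwise, two \emph{adjacent} components get opposite sides. They overlap, so either one of them has a large minority mass, or temperature moves cross the cut on the overlap. Only the connectedness of the adjacency graph matters, and path lengths never enter.

The second is that the MALA proposal density is at least a random-walk proposal density times $e^{-1/2}e^{-\theta\beta U(x)}$, where $U$ is the potential of the target and $\theta$ is small. The extra factor can be absorbed by cooling a component slightly, which preserves strong log-concavity. One estimate for RWM therefore covers both algorithms.

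The remaining ingredients are known. The RWM estimate and its proof follow Andrieu et al.~\cite{ALPW}. The comparison with components is a variant of~\cite[Lemma 7.3]{GLR}. The overlap bound across temperatures comes from the annealing literature~\cite{KV,LV}, and the one across modes is the computation in~\cite[Lemma 4.7]{Zhou}. Connecting components through their overlaps goes back at least to Madras and Randall~\cite{MR}. We prove all of these ingredients in the form we need. The only results quoted without proof are the three classical ones in Section~\ref{sec:classical}.

\subsection{Structure of the Paper}

Section~\ref{sec:general} states the classical tools and proves the RWM estimate. Section~\ref{sec:setup} defines the chain and compares its stationary density with the components. Section~\ref{sec:main} proves the mixing time bounds, and Section~\ref{sec:disc} comments on their scope.

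\section{General Tools for Conductance Bounds}\label{sec:general}

All sets are Borel, and $[n]=\{1,\dots,n\}$. We write $a\wedge b=\min\{a,b\}$, and $p(B)=\int_Bp$ for an integrable function $p\ge0$. The density of $N(0,\sigma^2I_d)$ is denoted by $\varphi_\sigma$. A differentiable function $V$ is $m$-strongly convex and $L$-smooth if
\[
 \tfrac m2\|y-x\|^2\le V(y)-V(x)-\nabla V(x)^\top(y-x)\le\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.
\]

\subsection{Three Classical Results}\label{sec:classical}

For a kernel $P$ reversible with respect to $\Pi$, and $s\in(0,1/2)$, the flow and the $s$-conductance are
\[
 P(A,A^c)=\int_AP(z,A^c)\,\Pi(\mathrm dz),\qquad
 \Phi_s(P)=\inf_{s<\Pi(A)\le1/2}\frac{P(A,A^c)}{\Pi(A)-s}.
\]
A distribution $\nu$ is $\eta$-warm if $\nu(A)\le\eta\,\Pi(A)$ for all $A$. This forces $\eta\ge1$.

\medskip\noindent\textbf{Mixing from conductance} (Lov\'asz and Simonovits~\cite[Corollary 1.5]{LS}). If $P(z,\{z\})\ge1/2$ for all $z$, $\Pi$ has no atoms, and $\nu$ is $\eta$-warm, then
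\begin{equation}\label{eq:LS}
 \|\nu P^t-\Pi\|_{\TV}\le\eta s+\eta e^{-t\Phi_s(P)^2/2}.
\end{equation}

\noindent\textbf{Isoperimetry} (Cousins and Vempala~\cite{CV}; see also~\cite{BL,DCWY}). Let $p=e^{-V}$ be a probability density on $\bbR^d$ with $V$ $m_0$-strongly convex. If $S_1,S_2,S_3$ partition $\bbR^d$ and $\|x-x'\|\ge\Delta$ for all $x\in S_1$, $x'\in S_2$, then
\begin{equation}\label{eq:iso}
 p(S_3)\ge(\log2)\,\Delta\sqrt{m_0}\;p(S_1)\,p(S_2).
\end{equation}

\noindent\textbf{Pr\'ekopa's theorem}~\cite{Prekopa}. If $g$ is convex on $(0,\infty)\times\bbR^d$, then $\beta\mapsto\int e^{-g(\beta,x)}\dd x$ is log-concave.

\subsection{Flow of Random-Walk Metropolis}

\begin{lemma}\label{lm:rwm}
Let $p=e^{-V}$, not necessarily normalized, with $V$ $m_0$-strongly convex and $L_0$-smooth. If $\sigma^2L_0d\le4$, then for every $B\subset\bbR^d$,
\[
 J:=\int_B\int_{B^c}[p(x)\wedge p(y)]\,\varphi_\sigma(y-x)\dd y\dd x\ \ge\ \frac{\sigma\sqrt{m_0}}{6000}\,[p(B)\wedge p(B^c)].
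\]
\end{lemma}

\begin{proof}
By homogeneity, assume $p(\bbR^d)=1$. Put $k(x,y)=[1\wedge (p(y)/p(x))]\,\varphi_\sigma(y-x)$ and let $Z\sim N(0,I_d)$. On the event $\nabla V(x)^\top Z\le0$, smoothness gives $V(x+\sigma Z)-V(x)\le L_0\sigma^2\|Z\|^2/2$. By the symmetry of $Z$ and Jensen's inequality,
\[
 \int k(x,y)\dd y\ge\tfrac12\,\sE\,e^{-L_0\sigma^2\|Z\|^2/2}\ge\tfrac12e^{-2}>\tfrac1{15}.
\]
Let $u(x)$ be the integral of $k(x,\cdot)$ over whichever of $B,B^c$ does not contain $x$, so that $\int up=2J$. Take $x,x'$ on opposite sides, named so that $p(x)\ge p(x')$. Then
\[
 k(x,y)\wedge k(x',y)\ge k(x,y)-[\varphi_\sigma(y-x)-\varphi_\sigma(y-x')]_+ .
\]
The last term integrates to $\Pr\{|Z_1|\le\|x-x'\|/(2\sigma)\}\le\|x-x'\|/(2\sigma)$. Hence
\[
 u(x)+u(x')\ge\int k(x,y)\wedge k(x',y)\dd y\ge\frac1{15}-\frac{\|x-x'\|}{2\sigma}.
\]
Set $S_3=\{u\ge1/60\}$, $S_1=B\setminus S_3$ and $S_2=B^c\setminus S_3$. The last display shows that $S_1$ and $S_2$ are at distance at least $\sigma/15$. Put $\xi=(\log2)\sigma\sqrt{m_0}/15$, which is at most $0.1$ because $\sigma^2m_0\le4$. By~\eqref{eq:iso},
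\[
 p(S_3)\ge\xi\,p(S_1)p(S_2)\ge\xi\,[p(B)p(B^c)-p(S_3)].
\]
Thus $p(S_3)\ge(\xi/2.2)[p(B)\wedge p(B^c)]\ge(\sigma\sqrt{m_0}/50)[p(B)\wedge p(B^c)]$. Finally, $2J\ge p(S_3)/60$.
\end{proof}

\section{Setup for Simulated Tempering}\label{sec:setup}

\subsection{Target Distribution}

\begin{assumption}\label{ass:f}
The function $f$ in~\eqref{eq:target} is $m$-strongly convex and $L$-smooth, with $0<m\le L$ and $\min f=f(0)=0$.
\end{assumption}

Put $f_j(x)=f(x-\mu_j)$ and $U=-\log\sum_jw_je^{-f_j}\ge0$. The tempered targets and tempered components are
\[
 \pi_i^*=\frac{e^{-\beta_iU}}{Z_i},\qquad \pi_{i,j}=\frac{e^{-\beta_if_j}}{C(\beta_i)},\qquad\text{where }Z_i=\int e^{-\beta_iU},\quad C(\beta)=\int e^{-\beta f}.
\]
Fix level weights $r_i>0$ summing to one, and let $\rmin=\min_ir_i$. The stationary distribution $\Pi$ on $[T]\times\bbR^d$ has density $r_i\pi_i^*(x)$.

\subsection{Proposal Scheme and Transition Kernel}

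The simulated tempering kernel $P^*$ is the Metropolis--Hastings kernel for $\Pi$ with the following proposal from $(i,x)$. With probability $\alpha\in(0,1)$, it proposes $(i',x)$ with $i'$ drawn from a transition matrix $q(i,\cdot)$ satisfying $q(i,i+1)=q(i+1,i)=\qadj\in(0,1)$ for $i<T$. Otherwise it proposes $(i,y)$, with $y$ drawn from the density $q_i(x,\cdot)$ of
\[
 N\big(x-\gamma h\nabla U(x),\,(2h/\beta_i)I_d\big),\qquad\gamma=0\text{ for RWM},\quad\gamma=1\text{ for MALA}.
\]
The lazy chain is $\Plazy=(I+P^*)/2$. For a set $A$ with sections $A_i=\{x:(i,x)\in A\}$, the Metropolis--Hastings rule gives
\begin{equation}\label{eq:flow}
\begin{split}
 P^*(A,A^c)={}&(1-\alpha)\sum_ir_iF_i(A_i)\\
 &+\alpha\sum_{i\ne i'}\int_{A_i\setminus A_{i'}}[r_i\pi_i^*(x)q(i,i')]\wedge[r_{i'}\pi_{i'}^*(x)q(i',i)]\dd x,
\end{split}
\end{equation}
where the flow within level $i$ is
\[
 F_i(B)=\int_B\int_{B^c}[\pi_i^*(x)q_i(x,y)]\wedge[\pi_i^*(y)q_i(y,x)]\dd y\dd x .
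\]

\subsection{Comparison with the Components}

\begin{lemma}\label{lm:sandwich}
The numbers $\lambda_{i,j}=w_j^{\beta_i}C(\beta_i)/Z_i$ lie in $[\wmin,1]$, and
\[
 \max_j\lambda_{i,j}\pi_{i,j}\le\pi_i^*\le\sum_j\lambda_{i,j}\pi_{i,j}.
\]
\end{lemma}

\begin{proof}
For $\beta\le1$ and $a_j\ge0$ we have $\max_ja_j^\beta\le(\sum_ja_j)^\beta\le\sum_ja_j^\beta$. Taking $a_j=w_je^{-f_j}$ gives the display. Integrating it gives $\lambda_{i,j}\le1$ and
\[
 1\le\sum_k\lambda_{i,k}=\lambda_{i,j}\sum_k(w_k/w_j)^{\beta_i}\le\lambda_{i,j}\sum_kw_k/\wmin=\lambda_{i,j}/\wmin.\qedhere
\]
\end{proof}

\section{Mixing Time Bounds}\label{sec:main}

\subsection{Main Results and Their Proofs}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:f} holds and that the ladder $0<\beta_1\le\dots\le\beta_T=1$ satisfies
\begin{equation}\label{eq:ladder}
 \beta_1LD^2\le\frac12,\qquad\frac{\beta_{i+1}}{\beta_i}\le1+\frac1{\sqrt d}\quad\text{for }i<T.
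\end{equation}
Let $\epsilon\in(0,1)$, $\eta\ge1$ and $\ell=\log\frac{16\eta}{\wmin\epsilon}$. Suppose that
\begin{equation}\label{eq:step}
 0<h\le\frac1{Ld}\ \text{ for RWM},\qquad0<h\le\frac1{2Ld(d+\ell)}\ \text{ for MALA}.
\end{equation}
There is a universal constant $c'$ such that every $\eta$-warm $\nu$ satisfies $\|\nu(\Plazy)^t-\Pi\|_{\TV}\le\epsilon$ whenever
\[
 t\ge\frac{c'}{\rmin^2\wmin^2}\max\left\{\frac1{(1-\alpha)^2hm},\ \frac1{\alpha^2\qadj^2}\right\}\log\frac{2\eta}\epsilon .
\]
\end{theorem}

\begin{proof}
Make $[T]\times[K]$ into a connected graph by joining $(i,j)$ to $(i+1,j)$, and $(1,j)$ to $(1,j')$. Put $s=\epsilon/(16\eta)$ and $\delta=e^{-\ell}=\wmin s$, so that $\delta\le1/16$ and $K\delta\le s$. We use two estimates, proved below as Lemmas~\ref{lm:overlap} and~\ref{lm:local}:
\begin{align}
 \int\pi_{i,j}\wedge\pi_{i',j'}&\ge\frac14\quad\text{if $(i,j)$ and $(i',j')$ are adjacent},\label{eq:overlap}\\
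 F_i(B)&\ge c_0\sqrt{hm}\,\lambda_{i,j}\big[\pi_{i,j}(B)\wedge\pi_{i,j}(B^c)-\delta\big]\quad\text{for all }i,j,B.\label{eq:local}
\end{align}
Here $c_0=1/(6000e^2)$. Define
\[
 \psi=\rmin\wmin\min\{c_0(1-\alpha)\sqrt{hm},\ \alpha\qadj\}.
\]
Fix $A$ with $s<\Pi(A)\le1/2$, and write $F=P^*(A,A^c)$. Call the vertex $(i,j)$ \emph{inside} if $\pi_{i,j}(A_i)>1/2$, and \emph{outside} otherwise. Let $b_{i,j}=\pi_{i,j}(A_i)\wedge\pi_{i,j}(A_i^c)$ be its minority mass. By~\eqref{eq:flow} and~\eqref{eq:local}, together with $\wmin\le\lambda_{i,j}\le1$ and $K\le1/\wmin$,
\begin{equation}\label{eq:minority}
 b_{i,j}\le\delta+\frac F\psi,\qquad
 \sum_{i,j}r_i\lambda_{i,j}b_{i,j}\le K\delta+\frac{KF}{c_0(1-\alpha)\sqrt{hm}}\le s+\frac F\psi .
\end{equation}

\emph{Case 1: all vertices are of the same type.} By the upper bound in Lemma~\ref{lm:sandwich}, the sum in~\eqref{eq:minority} is at least $\Pi(A)$ if all are outside, and at least $\Pi(A^c)\ge\Pi(A)$ if all are inside. Hence $F\ge\psi\,(\Pi(A)-s)$.

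\emph{Case 2: both types occur.} Since the graph is connected, some inside vertex $(i,j)$ is adjacent to an outside vertex $(i',j')$. The sets $A_i^c$, $A_{i'}$ and $A_i\setminus A_{i'}$ cover $\bbR^d$, so~\eqref{eq:overlap} gives
\[
 \frac14\le b_{i,j}+b_{i',j'}+\int_{A_i\setminus A_{i'}}\pi_{i,j}\wedge\pi_{i',j'} .
\]
If $i=i'$, the integral vanishes. Otherwise $|i-i'|=1$, and by~\eqref{eq:flow} and the lower bound in Lemma~\ref{lm:sandwich}, the integral is at most $F/(\alpha\qadj\rmin\wmin)\le F/\psi$. With~\eqref{eq:minority}, this yields $1/4\le2\delta+3F/\psi$. Therefore $F\ge\psi/24\ge(\psi/12)\,\Pi(A)$.

The two cases show that $\Phi_s(P^*)\ge\psi/12$, so $\Phi_s(\Plazy)\ge\psi/24$. By~\eqref{eq:LS}, the TV distance at time $t$ is at most $\epsilon/16+\eta e^{-t\psi^2/1152}$. The theorem follows with $c'=1152/c_0^2$.
\end{proof}

\begin{corollary}[Theorem 4.1 of~\cite{Zhou}]\label{cor:zhou}
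Suppose that Assumption~\ref{ass:f} holds, and let
\[
 T=\big\lceil(\kappa\sqrt d+1)\log(4LD^2+1)\big\rceil\ge1,\qquad\frac{\beta_{i+1}}{\beta_i}=1+\frac1{\kappa\sqrt d}\quad\text{for }i<T.
\]
Put $\tilde r=\min_{i,i'}r_{i'}/r_i$ and $\tau=\alpha(1-\alpha)\qadj\tilde r$, and let $\epsilon,\eta>0$. For RWM take $h=1/(Ld)$. For MALA take $0<c\le0.01$ and
\[
 h=\frac c{L^2(D+R)^2d},\qquad R=\frac2{\sqrt m}\max\left\{\sqrt d,\ \sqrt{2\log\frac{86\,T\eta}{\tau\rmin\wmin\epsilon}}\right\}.
\]
Then, with $c'$ universal, every $\eta$-warm $\nu$ satisfies $\|\nu(\Plazy)^t-\Pi\|_{\TV}\le\epsilon$ whenever
\[
 t\ge\frac{c'\,T^2}{hm\,\tau^2\,\rmin^2\,\wmin^4}\log\frac{2\eta}\epsilon .
\]
\end{corollary}

\begin{proof}
We may assume $\epsilon<1\le\eta$. Let $a=\kappa\sqrt d\ge\sqrt d$. Since $(1+1/a)^{a+1}\ge e$, we have $\beta_1=(1+1/a)^{1-T}\le2/(4LD^2+1)$, so~\eqref{eq:ladder} holds. The logarithm in $R$ is at least $\ell$. Hence $LR^2\ge mR^2\ge2(d+\ell)$, which gives~\eqref{eq:step}. Finally, $hm\le1$ and $\tilde r\le1$, so the maximum in Theorem~\ref{th:main} is at most $1/(hm\tau^2)$.
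\end{proof}

\begin{remark}
Fix $\alpha$ and $\qadj$, and take $r_i=1/T$. Condition~\eqref{eq:ladder} can be met with $T=O(\sqrt d\log(2+LD^2))$. With the largest step sizes in~\eqref{eq:step}, Theorem~\ref{th:main} bounds the mixing time for RWM by
\[
 O\left(\frac{d^2\kappa\log^2(2+LD^2)}{\wmin^2}\log\frac{2\eta}\epsilon\right),
\]
and for MALA by $d+\ell$ times this quantity. When $\ell=O(d)$, the polynomial factors are thus $d^2\kappa\wmin^{-2}$ and $d^3\kappa\wmin^{-2}$. The corresponding factors in~\cite[Remark 4.4]{Zhou} are $d^2\kappa^3\wmin^{-2}$ and $d^3(d+mD^2)\kappa^6\wmin^{-4}$.
\end{remark}

\subsection{Overlap of Adjacent Components}

\begin{lemma}\label{lm:overlap}
Under the hypotheses of Theorem~\ref{th:main}, inequality~\eqref{eq:overlap} holds.
\end{lemma}

\begin{proof}
For probability densities $p,p'$, put $H=\int\sqrt{pp'}$. The Cauchy--Schwarz inequality gives $H^2\le\int\min\{p,p'\}\int\max\{p,p'\}\le2\int p\wedge p'$. It therefore suffices to show $H^2\ge1/2$ on each edge.

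For $(1,j)$ and $(1,j')$, let $\bar\mu=(\mu_j+\mu_{j'})/2$. Smoothness at $x-\bar\mu$ gives
\[
 \tfrac12[f_j(x)+f_{j'}(x)]\le f(x-\bar\mu)+\tfrac L8\|\mu_j-\mu_{j'}\|^2\le f(x-\bar\mu)+\tfrac12LD^2 .
\]
Hence $H^2\ge e^{-\beta_1LD^2}\ge1/2$.

For $(i,j)$ and $(i+1,j)$, let $\bar\beta=(\beta_i+\beta_{i+1})/2$. The perspective function $(\beta,x)\mapsto\beta f(x/\beta)$ is convex. By Pr\'ekopa's theorem, $\int e^{-\beta f(x/\beta)}\dd x=\beta^dC(\beta)$ is log-concave in $\beta$. Consequently,
\[
 H^2=\frac{C(\bar\beta)^2}{C(\beta_i)C(\beta_{i+1})}\ge\left(\frac{\beta_i\beta_{i+1}}{\bar\beta^2}\right)^d
 =\left(1-\frac{(\beta_{i+1}-\beta_i)^2}{(\beta_{i+1}+\beta_i)^2}\right)^d\ge\left(1-\frac1{4d}\right)^d\ge\frac34.\qedhere
\]
\end{proof}

\subsection{Flow within a Temperature Level}

\begin{lemma}\label{lm:local}
Under the hypotheses of Theorem~\ref{th:main}, inequality~\eqref{eq:local} holds for both RWM and MALA.
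\end{lemma}

\begin{proof}
We first show that $\|\nabla U\|^2\le2LU$. Smoothness gives $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Also, $\nabla U=\sum_k\omega_k\nabla f_k$, where the weights $\omega_k=w_ke^{U-f_k}$ sum to one. Two applications of Jensen's inequality give
\[
 \|\nabla U\|^2\le\sum_k\omega_k\|\nabla f_k\|^2\le2L\sum_k\omega_kf_k\le2L\log\sum_k\omega_ke^{f_k}=2LU.
\]

Now fix $i,j$ and set
\[
 \beta=\beta_i,\qquad\sigma^2=\frac{2h}\beta\cdot\frac d{d+1},\qquad\theta=\gamma hLd,\qquad p=e^{-\theta\beta f_j}\pi_{i,j}.
\]
By~\eqref{eq:step}, $\theta\le1/(2d+2\ell)$ for both proposals. Apply $\|v+v'\|^2\le(1+1/d)\|v\|^2+(1+d)\|v'\|^2$ in the exponent of $q_i$, with $v=y-x$ and $v'=\gamma h\nabla U(x)$. For all $x,y$, this gives
\[
 q_i(x,y)\ge\Big(1+\frac1d\Big)^{-d/2}e^{-\gamma(d+1)\beta h\|\nabla U(x)\|^2/4}\,\varphi_\sigma(y-x)\ge e^{-1/2}e^{-\theta\beta U(x)}\varphi_\sigma(y-x).
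\]
Since $U\le f_j+\log(1/w_j)\le f_j+\ell$ and $\theta\beta\ell\le1/2$, Lemma~\ref{lm:sandwich} yields
\[
 \pi_i^*(x)\,q_i(x,y)\ge e^{-1}\lambda_{i,j}\,p(x)\,\varphi_\sigma(y-x).
\]
The function $-\log p$ is $\beta m$-strongly convex and $2\beta L$-smooth. Moreover, $\sigma^2(2\beta L)d\le4hLd\le4$ and $\sigma^2\beta m\ge hm$. So Lemma~\ref{lm:rwm} applies to $p$ and gives
\begin{equation}\label{eq:cooled}
 F_i(B)\ge\frac{\lambda_{i,j}\sqrt{hm}}{6000\,e}\,[p(B)\wedge p(B^c)].
\end{equation}

It remains to compare $p$ with $\pi_{i,j}$. They are equal for RWM. For MALA, $p\ge e^{-1}\pi_{i,j}$ outside $G=\{\theta\beta f_j>1\}$. Convexity and $f(0)=0$ give $f(x/2)\le f(x)/2$, and hence $C(\beta/2)\le2^dC(\beta)$. Markov's inequality applied to $e^{\beta f_j/2}$ then shows that
\[
 \pi_{i,j}(G)\le e^{-1/(2\theta)}\frac{C(\beta/2)}{C(\beta)}\le e^{-d-\ell}\,2^d\le\delta .
\]
In both cases, $p(S)\ge e^{-1}(\pi_{i,j}(S)-\delta)$ for every set $S$. Substituting this into~\eqref{eq:cooled} proves~\eqref{eq:local}.
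\end{proof}

\section{Discussion}\label{sec:disc}

The two-case argument uses the target and the local sampler only through Lemma~\ref{lm:sandwich} and the estimates~\eqref{eq:overlap} and~\eqref{eq:local}. It therefore applies to any connected family of components and any reversible local kernel for which these hold. Its cost is the factor $\rmin\wmin$ in Case 2, where a single edge of the graph accounts for the whole flow.

Our treatment of MALA regards the drift as a perturbation of a random walk, so it cannot show that gradients help. It does not address the question raised in~\cite{Zhou} of whether MALA can outperform RWM within simulated tempering.

\end{document}
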